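\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{enumerate,amssymb,amsmath}
\allowdisplaybreaks
\def\indic{\mathbf{1}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\U{\mathcal{U}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[]{Learning a menu of incentives when selection into treatment has random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a policy maker who lets individuals pick from a menu of values of the instruments, but who only has data in which each individual faced one value. Under monotonicity, a menu is no better than its best item. With random coefficients in the selection equation, menus target treatment on the unobserved coefficients. We obtain the minimax regret up to constants, jointly in the sample size $n$, the size of the menu and the range of the instruments, and show that no design with that range does better. With $L$ bounded instruments, it is $(\log n/n)^{1/(L+2)}$ for one offer and $(\log n)^{-2}$ for two or more, although every offer lies inside the support. With a wide enough design, it is always polynomial, and is $n^{-2/(3L+3)}$ for unrestricted menus. With bounded instruments, $(\log n)^{-2}$ is also the minimax rate for the share of defiers.
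\end{abstract}

\maketitle

\section{Introduction}
A policy maker can rarely impose a treatment. She sets incentives, such as a stipend, a schedule or a location, and individuals select themselves. These incentives are the instruments of the econometrician, and a policy is usually taken to be a change in their distribution (Heckman and Vytlacil (2001)). Gautier and Hoderlein (2011) (GH henceforth) lets the response to each instrument vary across individuals through random coefficients. It identifies the average effect conditional on these coefficients, called UCATE, and gives targeting as one reason to care about it. Yet the coefficients are unobserved, so no incentive can be assigned on their basis. Moreover, within the support of the instruments, the effect of changing their distribution is already given by the regression of the outcome on the instruments. Which decision needs UCATE, and how much data does this decision require?

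We consider the decision to offer a \emph{menu}. The policy maker posts several values of the instruments, and an individual participates if one of them suits her. Screening through self selection is an old idea (Nichols and Zeckhauser (1982)). Under the monotonicity assumption of Imbens and Angrist (1994), however, one item of the menu attracts everybody whom the others attract, and the menu is useless. With random coefficients, a menu can be beneficial when no single offer is. Its effect is an integral of UCATE, so it is identified from data in which nobody was given a choice.

Our main result is the order of the minimax regret for choosing a menu of at most $K$ offers from $n$ such observations. The upper and lower bounds agree, logarithms included, uniformly in $n$, $K$ and the range $T$ of the instruments. They require no smoothness of UCATE. The regret is the sum of two terms. The first is polynomial in $n$ and stops growing with $K$ at $K=n^{(L-1)/(3L+3)}$. The second, $(T\log n)^{-2}$, is absent for $K=1$, appears at $K=2$, and depends neither on $K$ nor, up to constants, on the number $L$ of instruments. Hence, to learn at a polynomial rate how to combine two moderate offers, an experiment has to include offers far more extreme than those under consideration.

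Regret was introduced in treatment choice by Manski (2004), and Kitagawa and Tetenov (2018) gives minimax rates for assignment on observables. Under endogenous selection, Sasaki and Ura (2024) assigns treatments, while Chen and Xie (2022) and Liu (2022) assign one value of an instrument to each individual. These papers do not consider menus. For random coefficients, the available rates concern densities: see Gautier and Kitamura (2013) and Gautier and Le Pennec (2018) for binary choice with full support, and Hohmann and Holzmann (2016) and Gaillac and Gautier (2022) for the linear model with bounded regressors, where logarithmic rates arise. These rates come from smoothness of the density, which cannot be estimated uniformly over our class. Ours come from the convexity that individual choice imposes on the untreated group. Escanciano (2020) shows that distribution functions of the coefficients are not regularly identified. We know of no earlier minimax rate for menus or for the share of defiers in this model.

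\section{The Decision Setup}
We use the following notation. The number of instruments is $L\ge2$, $d=L-1$, $\|\cdot\|$ is the Euclidean norm, $\B$ is the closed unit ball of $\R^d$, $e_1$ is its first basis vector, and $\U=[-1,1]\times\B$. We write $|A|$ for the Lebesgue measure of a set $A$ and $\|\cdot\|_1$ for the norm of $L^1(\U)$. Points of $\R^L$ are written $u=(\theta,\gamma)$, $z=(v,w)$ or $\xi=(\tau,\eta)$, with a scalar first entry. The Fourier transform is $\widehat g(\xi)=\int e^{-i\xi^Tu}g(u)du$. Unless stated otherwise, $c$ and $C$ are positive constants which can change from line to line and depend only on $L$ and on the bound $\overline f$ below, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{The model}
The potential outcomes $Y_0$ and $Y_1$ are measured net of the cost of providing treatment, and $\Delta=Y_1-Y_0$. We observe $Y$, $D$ and the instruments $Z=(V,W)$, where
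\begin{equation}\label{model}
Y=Y_0+\Delta D,\qquad D=\indic\{\Theta+\Gamma^TW<V\}\ .
\end{equation}
The \emph{type} $U=(\Theta,\Gamma)$ is unobserved and can depend on $(Y_0,Y_1)$ in any way. This is the model of GH in its normalized form (2.3), with the sign of the intercept reversed. We take the transformations of the instruments as known and omit covariates. Let $D_z(u)=\indic\{\theta+\gamma^Tw<v\}$ and $\mathrm{UCATE}(u)=\E[\Delta|U=u]$.

\subsection{Menus}
An \emph{offer} is a point of $\mathcal O=[-2,2]\times\B$. A \emph{menu} is a nonempty compact set $M$ of offers, and $\mathcal M_K$ is the set of menus with at most $K\in\{1,2,\dots,\infty\}$ elements. An individual takes treatment under $M$ if she would accept one of its offers on its own. This is what she does in the Roy model of GH, where the index in \eqref{model} is proportional to her \emph{ex-ante} return. Her treatment status is
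$$D_M(u)=\max_{z\in M}D_z(u)=\indic\{\theta<\phi_M(\gamma)\},\qquad \phi_M(\gamma)=\max_{(v,w)\in M}(v-w^T\gamma)\ .$$
As always in screening problems (Rochet (1987)), $\phi_M$ is convex. It is also $1$-Lipschitz on $\R^d$.

\begin{definition}
The gain from the menu $M$ is
$$G(M):=\E[\Delta D_M(U)]=\E[\mathrm{UCATE}(U)D_M(U)]\ .$$
We write $G(z)$ for $G(\{z\})$.
\end{definition}

As for policy relevant treatment effects, only outcomes count. We do not cover costs which depend on the offer that is picked. If monotonicity holds on a finite menu $M$, the groups that its offers attract are nested, so $G(M)=G(z)$ for some $z\in M$. Without monotonicity, the situation is different.\\
\noindent{\bf Example TS: A training program with two schedules.}
Let $L=2$, $V$ be a stipend, and $W$ range from morning ($-1$) to evening ($1$). There are four groups of equal size, with types within distance $1/50$ of $(0,1/2)$, $(0,-1/2)$, $(-3/4,0)$ and $(-1/8,0)$. The first two, which care about the schedule, have $\Delta=1$. The last two have $\Delta=-3/2$. An offer which attracts someone from one of the first two groups attracts the whole third group. If it attracts someone from each of them, it also attracts the whole fourth group. Thus $G(z)\le0$ on $\mathcal O$, and no distribution of the instruments on $\mathcal O$ improves on closing the program. The menu $\{(-1/4,1),(-1/4,-1)\}$ attracts exactly the first three groups and has gain $1/8$.\hfill$\square$

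\subsection{Main Assumptions}
We maintain the following assumption.
\begin{ass}\label{ass:pop}
\begin{enumerate}[\textup{(}{A}1\textup{)}]
\item The data are $n\ge2$ independent copies of $(Y,D,Z)$, and $Z$ is independent of $(Y_0,Y_1,U)$;
\item $|Y_0|\le1$ and $|Y_1|\le1$;
\item $U$ has a density $f_U$ which vanishes outside $\U$ and is bounded by a known constant $\overline f\ge2/|\U|$.
\end{enumerate}
\end{ass}
A \emph{population} is a law of $(Y_0,Y_1,U)$ which satisfies (A2) and (A3). The \emph{design} is the law $Q$ of $Z$. For $T\in[2,\infty]$, let
$$\mathcal Z_T=\{(v,w):\ \|w\|\le T,\ |v|\le3(1+\|w\|)\}\ .$$
The next assumption is only used for upper bounds.
\begin{ass}\label{ass:design}
For some $T\in[2,\infty]$ and $q_0\in(0,1]$, $Q$ has a density $q$ such that $q(v,w)\ge q_0(1+\|w\|)^{-L-1}$ on $\mathcal Z_T$.
\end{ass}
Every offer is then interior to the support of the instruments, and UCATE is identified by Theorem 3.1 of GH. We denote by $Q_T$ the design with density proportional to $(1+\|w\|)^{-L-1}$ on $\mathcal Z_T$. This function is integrable on $\mathcal Z_\infty$, so $Q_T$ satisfies Assumption \ref{ass:design} with a constant $q_0$ which depends only on $L$.

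\section{The Regret from Learning a Menu}
\subsection{The Minimax Rate}
A rule $\widehat M$ maps the data to $\mathcal M_K$. The minimax regret is
$$\mathcal R_n(K,Q):=\inf_{\widehat M}\ \sup\left(\sup_{M\in\mathcal M_K}G(M)-\E\left[G(\widehat M)\right]\right),$$
where the outer supremum is over populations. Define
$$K_n=n^{\frac{L-1}{3L+3}},\qquad \overline K=\min(K,K_n),\qquad r_n(K)=\left(\frac{\overline K\log(eK_n/\overline K)}{n}\right)^{\frac1{L+2}}.$$
For fixed finite $K$, $r_n(K)$ is of order $(\log n/n)^{1/(L+2)}$. For $K\ge K_n$, it equals $n^{-2/(3L+3)}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Uniformly in $n\ge2$, $K\in\{1,2,\dots,\infty\}$ and $T\in[2,\infty]$,
$$\inf_{Q:\ Q(\|W\|\le T)=1}\mathcal R_n(K,Q)\ \asymp\ \mathcal R_n(K,Q_T)\ \asymp\ r_n(K)+\frac{\indic\{K\ge2\}}{(T\log n)^2}\ .$$
\end{theorem}
With two instruments, the rates are as follows.
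\begin{center}
\begin{tabular}{l|ccc}
 & $K=1$ & $K=2$ & $K=\infty$\\ \hline
$T$ fixed & $(\log n/n)^{1/4}$ & $(\log n)^{-2}$ & $(\log n)^{-2}$\\
$T=\infty$ & $(\log n/n)^{1/4}$ & $(\log n/n)^{1/4}$ & $n^{-2/9}$
\end{tabular}
\end{center}
The theorem also says how wide an experiment should be. For unrestricted menus, the best rate is attainable if and only if $T$ is at least of order $n^{1/(3L+3)}/\log n$, although no offer has $\|w\|>1$.

\subsection{A Menu as a Signed Mixture of Single Offers}
The data reveal
\begin{equation}\label{reduced}
\E[Y|Z=z]=\E[Y_0]+\int_\U F(u)D_z(u)du,\qquad F:=\mathrm{UCATE}\cdot f_U,\quad |F|\le2\overline f\ ,
\end{equation}
while $G(M)=\int FD_M$. We therefore approximate $D_M$ by combinations of the functions $D_z$.

\begin{theorem}\label{thm:mix}
For every menu $M$, $T\in[2,\infty]$ and $h\in(0,1/2]$, there is an integrable function $\mu$ which vanishes outside $\mathcal Z_T$ and satisfies
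$$\int\mu=0,\qquad\int\mu(z)^2(1+\|w\|)^{L+1}dz\le Ch^{-L},$$
$$\left\|\int\mu(z)D_zdz-D_M\right\|_1\le C\left(h+\frac{\indic\{M\notin\mathcal M_1\}}{(T\log(1/h))^2}\right).$$
\end{theorem}

The bound $h^{-L}$ is the variance factor of a kernel regression at one point. When $T=\infty$, an arbitrary menu is thus evaluated at the same cost as a single offer. The last term has a geometric explanation. The faces of the treated group lie in indifference hyperplanes that the design samples. In the language of tomography (Quinto (1993)), they are visible singularities. The edges where two faces meet are not, and can only be resolved at scale $1/(T\log n)$. Rounding them at this scale changes the volume of the group by the square of the scale. By convexity the total amount of bending is bounded, whatever the number of offers.

\subsection{A Rule Which Adapts to the Design}
We combine weights which minimize a worst-case error (Donoho (1994), Armstrong and Koles\'ar (2018)) with the maximization of a lower confidence bound (see Jin, Ren, Yang and Wang (2022)). Call $\mathcal N\subseteq\mathcal M_K$ an \emph{$r$-net} if every $M\in\mathcal M_K$ satisfies $\sup_\B|\phi_M-\phi_{M'}|\le r$ for some $M'\in\mathcal N$. Take an $r_n(K)$-net $\mathcal N$ of smallest cardinality and let $H=\log(2n\,\mathrm{card}\,\mathcal N)$. For $M\in\mathcal N$, define
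$$b(M)=\min_{\omega\in\R^n}\left\{\left|\sum_{i=1}^n\omega_i\right|+2\overline f\left\|\sum_{i=1}^n\omega_iD_{Z_i}-D_M\right\|_1+\sqrt{2H}\,\|\omega\|\right\},$$
and $\widetilde G(M)=\sum_i\omega_iY_i$, where $\omega$ is the minimizer of smallest norm. The rule $\widehat M$ maximizes $\widetilde G-b$ over $\mathcal N$. It uses neither $Q$ nor $T$. We make no claim on its computational cost.

\begin{theorem}\label{thm:upper}
For every design and population, with probability at least $1-1/n$, $|\widetilde G(M)-G(M)|\le b(M)$ for all $M\in\mathcal N$. If Assumption \ref{ass:design} holds and $h:=r_n(K)q_0^{-1/(L+2)}\le1/2$, then
$$\sup_{M\in\mathcal M_K}G(M)-\E\left[G(\widehat M)\right]\le C\left(h+\frac{\indic\{K\ge2\}}{(T\log(1/h))^2}\right).$$
\end{theorem}

\subsection{Lower Bounds for Arbitrary Designs}
The next result allows for discrete designs and for designs which depend on $n$.
\begin{theorem}\label{thm:lower}
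\begin{enumerate}[\textup{(}i\textup{)}]
\item For every $K$ and $Q$, $\mathcal R_n(K,Q)\ge c\,r_n(K)$.
\item If $K\ge2$, $T\in[2,\infty)$ and $Q(\|W\|>T)\le n^{-2}$, then $\mathcal R_n(K,Q)\ge c(T\log n)^{-2}$.
\end{enumerate}
\end{theorem}
Both bounds hold even if $U$ is known to be uniform and the rule can return menus of any size. Finite smoothness does not remove the logarithm. If the derivatives of UCATE up to order $p$ are bounded by one, (ii) holds for large $n$ with $(T\log n)^{-2-p}$ and a constant which depends on $p$.

Full support does not remove it either when the tails of the instruments are light.
\begin{corollary}\label{cor:tails}
Suppose that $Q$ has a density such that $a_1e^{-a_2\|z\|^\nu}\le q(z)\le a_3e^{-a_4\|z\|^\nu}$ on $\R^L$, where $\nu$ and the $a_j$ are positive. Then, uniformly in $K\ge2$, $\mathcal R_n(K,Q)\asymp(\log n)^{-2-2/\nu}$, with constants which also depend on $Q$.
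\end{corollary}
For Gaussian instruments, the rate is $(\log n)^{-3}$.

\section{Parameters Based on a Pair of Offers}
When the offer moves from $z$ to $z'$, call defiers those who leave treatment. They are the individuals who are added when $z$ is posted next to $z'$, because
\begin{equation}\label{defiers}
D_z(1-D_{z'})=D_{\{z,z'\}}-D_{z'}\ .
\end{equation}
The arguments used for menus therefore tell us how well defiers can be counted.
\begin{theorem}\label{thm:def}
Let the design be $Q_T$ with $T<\infty$. Let $z\ne z'$ be offers whose indifference hyperplanes meet in the interior of $\U$. The minimax mean absolute error for each of
$$\mathbb P\left(D_z(U)>D_{z'}(U)\right)\quad\text{and}\quad\E\left[\Delta\indic\{D_z(U)>D_{z'}(U)\}\right]$$
is of order $(\log n)^{-2}$. In contrast, $\E[D_{z'}(U)-D_z(U)]$ and $G(z')-G(z)$ can be estimated with error at most $Cn^{-1/(L+2)}$. The constants can depend on $T$, $z$ and $z'$.
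\end{theorem}
Thus the numerator and denominator of a Wald ratio are learned at a polynomial rate, while their decomposition into compliers and defiers, although identified, is learned at a logarithmic one.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix 1: The Number of Distinct Menus}
By Theorem 6 of Bronshtein (1976), for $r\le1$, a uniformly bounded and uniformly Lipschitz class of convex functions on a cube of $\R^d$ can be covered by $\exp(Cr^{-d/2})$ balls of radius $r$ in the supremum norm. Hence every $\mathcal M_K$ has an $r$-net of this size. Counting parameters gives $\exp(CK\log(e/r))$. The minimum of the two bounds loses a logarithm when $K$ is close to $r^{-d/2}$, and we need the following refinement.
\begin{lemma}\label{lem:net}
If $K<\infty$ and $0<r\le K^{-2/d}$, then $\mathcal M_K$ has an $r$-net $\mathcal N$ such that $\log\mathrm{card}\,\mathcal N\le CK\log(eK^{-2/d}/r)$.
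\end{lemma}
The proof discretizes each offer with a precision adapted to the shape of the group that picks it. This is in the spirit of the cap coverings of Arya, Arya, da Fonseca and Mount (2019). We measure the shape by the covariance of an exponential tilt, as in Klartag (2006) and Bubeck and Eldan (2015).

We also record some properties of $r=r_n(K)$. The map $x\mapsto x\log(eK_n/x)$ increases on $[1,K_n]$, and $r_n(\infty)=K_n^{-2/d}$. It follows that
$$(K_n/\overline K)^{2/d}\le\overline K^{-2/d}/r\le(K_n/\overline K)^{2/d+1/(L+2)},$$
and therefore
\begin{equation}\label{rate}
r\le n^{-2/(3L+3)}\le\overline K^{-2/d},\qquad c\log(2n)\le nr^{L+2}\asymp\overline K\log\left(e\overline K^{-2/d}/r\right).
\end{equation}

\section*{Appendix 2: Proofs}
\noindent{\bf Proof of Theorem \ref{thm:mix}.}
If $M=\{z\}$, let $\mu$ be the uniform density on the ball of radius $h$ around $z$, minus the uniform density on $[-3,-2]\times\B$. No type in $\U$ is treated on the latter set, and $\|D_z-D_{z'}\|_1\le C\|z-z'\|$. This settles the case of one offer.

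For a general menu, write $\phi=\phi_M$ and let
$$k=\min\left(h^{-1/2},\,c_1T\log(1/h)\right),$$
where $c_1$ is chosen in Step 3. It is enough to obtain the error $C(h+k^{-2})$. If $k<1$, take $\mu=0$. We now assume that $k\ge1$.

\emph{Step 1. For every integer $J\ge1$, there is a real, smooth, $2\pi$-periodic function $\sigma(\theta)=\sum_{|j|>J}\sigma_je^{ij\theta}$ which equals $1$ on $[-1,1]$ and satisfies $\sum_j(1+|j|)^L|\sigma_j|\le C_1^J$, where $C_1>1$ depends only on $L$.}

Let $P$ be a trigonometric polynomial of degree at most $J$, $N=2J+1$ and $t\in[2,3]$. The nodes $e^{i(t+j/N)}$, $0\le j<N$, are at mutual distances at least $|j-j'|/(2N)$. Their Lagrange basis polynomials are thus bounded on the unit circle by $(4N)^{N-1}/(j!(N-1-j)!)\le(8e)^N$. Interpolating $e^{iJ\theta}P(\theta)$ gives $\sup|P|\le(8e)^N\sum_j|P(t+j/N)|$. Integrating over $t$, we obtain $\sup|P|^2\le C^J\int_2^4|P|^2$.

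Fix a smooth periodic function $\rho\ge0$ which is $0$ on $[-1,1]$ and $1$ on $[2,4]$. By the Riesz representation theorem, there is a real trigonometric polynomial $P$ of degree at most $J$ such that $\int_0^{2\pi}PS\rho=\int_0^{2\pi}S$ for all $S$ of degree at most $J$. Taking $S=P$ gives $C^{-J}\sup|P|^2\le2\pi\sup|P|$. By Bernstein's inequality, $\sigma=1-P\rho$ and its derivatives up to order $L+2$ are bounded by $C^J$. This function has the stated properties.

\emph{Step 2. Smoothing.}
Let $\chi:\R^L\to[0,1]$ be smooth and radial, equal to $1$ for $\|\xi\|\le1$ and to $0$ for $\|\xi\|\ge2$. Let $\beta:\R^L\setminus\{0\}\to[0,1]$ be smooth, even and homogeneous of degree $0$, equal to $1$ for $\|\eta\|\le|\tau|$ and to $0$ for $\|\eta\|\ge2|\tau|$. Take the integer $N$ such that $\lambda=2^Nk\in[1/h,2/h)$. Define real Schwartz functions $\kappa_0$ and $\kappa$ by
$$\widehat\kappa_0(\xi)=\chi(\xi/\lambda),\qquad\widehat\kappa(\xi)=(1-\beta(\xi))\chi(\xi/k)+\beta(\xi)\chi(\xi/\lambda)\ .$$
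We have $\widehat\kappa(\xi)=\chi(\xi/k)+\sum_{j=1}^N\beta_0(\xi/(2^jk))$, where $\beta_0(\xi)=\beta(\xi)(\chi(\xi)-\chi(2\xi))$ is smooth with compact support. By scaling,
\begin{equation}\label{moment}
\int(|\kappa(u)|+|\kappa_0(u)|)\|u\|^2du\le C\sum_{j\ge0}(2^jk)^{-2}\le Ck^{-2}\ .
\end{equation}

Let $\mathcal E=\kappa-\kappa_0$. If $\|w\|\le1$, then $\widehat{\mathcal E}(\tau,\tau w)=0$ for all $\tau$. The image of the measure $\mathcal E(u)du$ under $u\mapsto\theta+w^T\gamma$ is therefore zero, and $\mathcal E*D_z=0$ for every offer $z$.

Fix $\gamma$, take $z\in M$ which attains the maximum defining $\phi(\gamma)$, and let $\ell=\phi_{\{z\}}$. Because $\ell$ is affine, $\ell\le\phi$ and $\ell(\gamma)=\phi(\gamma)$,
$$0\le(\phi-\ell)(\gamma-y)\le\delta_y(\gamma):=\phi(\gamma+y)+\phi(\gamma-y)-2\phi(\gamma)\ .$$
Since $\mathcal E*D_M=\mathcal E*(D_M-D_z)$, this gives
$$\int_\R|\mathcal E*D_M(\theta,\gamma)|d\theta\le\int|\mathcal E(s,y)|\,\delta_y(\gamma)\,ds\,dy\ .$$
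Let $\zeta\ge\indic_\B$ be a fixed smooth function with compact support. As $\delta_y\ge0$ and $\phi$ is $1$-Lipschitz,
$$\int_\B\delta_y\le\int\zeta\delta_y=\int(\zeta(\gamma)-\zeta(\gamma+y))(\phi(\gamma+y)-\phi(\gamma))d\gamma\le C\|y\|^2\ .$$
With \eqref{moment}, we obtain $\|\mathcal E*D_M\|_1\le Ck^{-2}$.

Next, $\int_\R|D_M(\theta-s,\gamma-y)-D_M(\theta,\gamma)|d\theta\le|s|+\|y\|$, so $\|\kappa_0*D_M-D_M\|_1\le Ch$. Let $I=D_M\indic_{2\U}$ and $A_0=\kappa*I$. On $\U$, $|A_0-\kappa*D_M|\le\int_{\|u\|\ge1}|\kappa|\le Ck^{-2}$. Altogether,
\begin{equation}\label{bias}
\|A_0-D_M\|_1\le C(h+k^{-2})\ .
\end{equation}

\emph{Step 3. Removing the frequencies that the design does not reach.}
Let $\|A\|_*^2=\int|\widehat A(\xi)|^2(1+\|\xi\|)^{L+1}d\xi$. Because $I$ is an indicator and $\phi$ is Lipschitz, $\int(I(u+u')-I(u))^2du\le C\|u'\|$. Applying Plancherel's identity and averaging over $\|u'\|\le1/R$ gives $\int_{\|\xi\|\ge R}|\widehat I|^2\le C/R$. Summing over dyadic shells, for $R\ge1$,
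\begin{equation}\label{shell}
\int_{\|\xi\|\le R}|\widehat I(\xi)|^2(1+\|\xi\|)^{L+1}d\xi\le CR^L\ .
\end{equation}
In particular, $\|A_0\|_*^2\le Ch^{-L}$. If $T=\infty$, set $A=A_0$.

Otherwise, write $A_0=A_1+A_2$ with $\widehat A_2=\widehat A_0\indic\{\|\eta\|>T|\tau|\}$. As $T\ge2$, $\beta$ vanishes where $\|\eta\|>T|\tau|$. So $\widehat A_2$ vanishes unless $\|\xi\|\le2k$ and $|\tau|\le2k/T$, and $\|A_2\|_*^2\le Ck^L$ by \eqref{shell}. Take $\sigma$ from Step 1 with $J=\lceil4k/T\rceil$, and set
$$A(\theta,\gamma)=A_1(\theta,\gamma)+\sigma(\theta)A_2(\theta,\gamma)\ .$$
The function $A$ is real and equals $A_0$ on $\U$. The Fourier transform of its second term is $\sum_{|j|>J}\sigma_j\widehat A_2(\tau-j,\eta)$. It vanishes unless $|\tau|\ge J-2k/T\ge2k/T\ge\|\eta\|/T$. Hence $\widehat A=0$ where $\|\eta\|>T|\tau|$. Choose $c_1=1/(8\log C_1)$. Then $J\le1+4c_1\log(1/h)$ gives $C_1^{2J}\le C_1^2/h$, and, as $L\ge2$,
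$$\|\sigma A_2\|_*^2\le C_1^{2J}\|A_2\|_*^2\le Ch^{-1-L/2}\le Ch^{-L}\ .$$
In both cases, $\|A\|_*^2\le Ch^{-L}$ and $\widehat A$ decays faster than any power.

\emph{Step 4. The weights.}
Define
$$B(v,w)=(2\pi)^{-L}\int_\R\widehat A(\tau,\tau w)|\tau|^de^{i\tau v}d\tau\ .$$
This function is real, smooth in $v$, and zero for $\|w\|>T$. Fourier inversion and the substitution $\eta=\tau w$ give $A(u)=\int B(\theta+w^T\gamma,w)dw$. Let $\varrho$ be a fixed smooth function which is $1$ on $[-1,1]$ and vanishes outside $[-3,3]$, and set
$$\mu(v,w)=-\partial_v\left[\varrho\left(\frac v{1+\|w\|}\right)B(v,w)\right].$$
It vanishes outside $\mathcal Z_T$. By Plancherel's identity in $v$ and the same substitution,
\begin{align*}
\int\mu^2(1+\|w\|)^{d+2}dz&\le C\int|\widehat A(\tau,\tau w)|^2|\tau|^{2d}\left[\tau^2(1+\|w\|)^{d+2}+(1+\|w\|)^d\right]d\tau\,dw\\
&=C\int|\widehat A(\xi)|^2\left[(|\tau|+\|\eta\|)^{d+2}+(|\tau|+\|\eta\|)^d\right]d\xi\le Ch^{-L}\ .
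\end{align*}
By the Cauchy-Schwarz inequality, $\mu$ is integrable. Its integral in $v$ is zero for every $w$. For $u\in\U$, we have $|\theta+w^T\gamma|\le1+\|w\|$, so $\int\mu(v,w)D_{(v,w)}(u)dv=B(\theta+w^T\gamma,w)$. Thus $\int\mu(z)D_zdz=A=A_0$ on $\U$, and \eqref{bias} concludes.\vspace{0.3cm}

\noindent{\bf Proof of Lemma \ref{lem:net}.}
Let $\epsilon=K^{-2/d}$. Take an $\epsilon/2$-net from Bronshtein's theorem and lower its functions by $3\epsilon/2$. We obtain at most $e^{CK}$ convex $1$-Lipschitz functions $\phi_0$ such that every $M\in\mathcal M_K$ satisfies
\begin{equation}\label{bracket}
\phi_0+\epsilon\le\phi_M\le\phi_0+2\epsilon\quad\text{on }\B
\end{equation}
for one of them. We fix $\phi_0$ and consider the menus which satisfy \eqref{bracket}.

For $w\in\R^d$, let $\pi_w$ be the density on $\B$ proportional to $\exp(-(w^T\gamma+\phi_0(\gamma))/\epsilon)$. Let $\Sigma(w)$ be its covariance matrix, $\|a\|_w=(a^T\Sigma(w)a)^{1/2}/\epsilon$ and $S_w=\{\pi_w\ge e^{-2}\max\pi_w\}$. Every log-concave density on $\R^d$ with mean zero and identity covariance is bounded by $Ce^{-c\|x\|}$ (Kim and Samworth (2016), Theorem 2). Its maximum is at least $c$ by Chebyshev's inequality. Applied to $\pi_w$ after standardization, this has three consequences.
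\begin{enumerate}[\textup{(}a\textup{)}]
\item For $\gamma,\gamma'\in S_w$, $|a^T(\gamma-\gamma')|\le C\epsilon\|a\|_w$. Indeed, the standardized set $S_w$ lies in a ball of radius $C$.
\item If $\|x-w\|_w\le c$, then $\frac12\|\cdot\|_w\le\|\cdot\|_x\le2\|\cdot\|_w$. Indeed, in standardized coordinates, $\pi_x$ is the exponential tilt of $\pi_w$ by a vector of norm $\|x-w\|_w$. This changes the covariance by at most $C\|x-w\|_w$.
\item For $w\in\B$, $\|a\|\le C\|a\|_w$. Indeed, $\log\pi_w$ is $2/\epsilon$-Lipschitz on $\B$, so $S_w$ contains a ball of radius $\epsilon/2$, and (a) applies.
\end{enumerate}
The mean of $\pi_w$ is an injective function of $w$, with values in $\B$ and Jacobian matrix $-\Sigma(w)/\epsilon$. So $\int\det(\Sigma(w)/\epsilon)dw\le|\B|$, and the Cauchy-Schwarz inequality gives
\begin{equation}\label{volume}
\int_{2\B}\det(\Sigma(w)/\epsilon^2)^{1/2}dw\le C\epsilon^{-d/2}=CK\ .
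\end{equation}
Let $\delta=c_2r/\epsilon$, with $c_2$ small, and $E(w)=\{x:\|x-w\|_w\le\delta\}$ for $w\in\B$. By (c), $E(w)\subseteq2\B$. By (b), $E(w)$ contributes at least $c\delta^d$ to \eqref{volume}. A maximal disjoint family $E(w_1),E(w_2),\dots$ thus has at most $CK\delta^{-d}$ members. Every $E(w)$ meets some $E(w_i)$, and two applications of (b) then give $\|w-w_i\|_w\le5\delta$.

Let $\ell(\gamma)=v-w^T\gamma$, with $(v,w)\in M$, equal $\phi_M$ somewhere on $\B$. By \eqref{bracket}, the maximum of $\ell-\phi_0$ on $\B$ lies in $[\epsilon,2\epsilon]$. Let $\gamma^*$ attain it. The set $S=\{\gamma\in\B:\ell(\gamma)\ge\phi_0(\gamma)\}$ is contained in $S_w$, and it contains all the points of $\B$ where $\ell=\phi_M$. Define $\ell_1(\gamma)=\ell(\gamma^*)-w_i^T(\gamma-\gamma^*)$, with $w_i$ as above. By (a), for $c_2$ small, $|\ell_1-\ell|\le r/4$ on $S$.

If $\gamma\in\B\setminus S$, the segment from $\gamma^*$ to $\gamma$ contains a point where $\ell=\phi_0$. The concave function $\ell_1-\phi_0$ is at most $r/4<\epsilon$ at this point and at least $\epsilon$ at $\gamma^*$. It is therefore less than $\epsilon$ at $\gamma$, so $\ell_1(\gamma)\le\phi_M(\gamma)$. Hence $\ell_1\le\phi_M+r/4$ on $\B$, and $\ell_1\ge\phi_M-r/4$ where $\ell=\phi_M$.

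Shift $\ell_1$ by at most $r/4$ so that $\max_\B(\ell_1-\phi_0)$ is a multiple of $r/4$. The result belongs to a list, which depends only on $\phi_0$, of at most $\Lambda=CK(\epsilon/r)^{d+1}$ affine functions. Thus $\phi_M$ is within $r/2$ on $\B$ of the maximum of at most $K$ members of the list. There are at most $(e\Lambda/K)^K$ such maxima. Keeping one menu for each maximum that occurs, and letting $\phi_0$ vary, gives the $r$-net.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Condition on $Z_1,\dots,Z_n$. By \eqref{reduced}, the first two terms in $b(M)$ bound the bias of $\widetilde G(M)$. By Hoeffding's inequality, the third term bounds its deviation from its mean, except with probability $2e^{-H}$. A union bound gives the first claim.

Let $r=r_n(K)$ and let $M^*$ maximize $G$ over $\mathcal N$, so that $G(M^*)\ge\sup_{\mathcal M_K}G-Cr$. On the event of the first claim,
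$$G(\widehat M)\ge\widetilde G(\widehat M)-b(\widehat M)\ge\widetilde G(M^*)-b(M^*)\ge G(M^*)-2b(M^*)\ .$$
The regret is thus at most $Cr+4/n+2\E[b(M^*)]$. Take $\mu$ from Theorem \ref{thm:mix} for $M^*$, and bound $b(M^*)$ by using the weights $\omega_i=\mu(Z_i)/(nq(Z_i))$. Let $s^2=\int\mu^2/q\le Ch^{-L}/q_0$. Both $\E|\sum_i\omega_i|$ and $\E\|\omega\|$ are at most $s/\sqrt n$. For each $u$, $\sum_i\omega_iD_{Z_i}(u)$ has mean $\int\mu(z)D_z(u)dz$ and variance at most $s^2/n$. Therefore
$$\E[b(M^*)]\le C\left\|\int\mu(z)D_zdz-D_{M^*}\right\|_1+Cs\sqrt{H/n}\ .$$
We have $H\le Cnr^{L+2}$ by \eqref{rate}, using Lemma \ref{lem:net} if $K\le K_n$ and Bronshtein's theorem otherwise. Hence $s^2H/n\le Ch^{-L}r^{L+2}/q_0=Ch^2$. Since $1/n\le r\le h$, the result follows.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
For $g:\U\to[-1/2,1/2]$, define the population $P_g$ as follows. The type $U$ is uniform on $\U$, $Y_1\in\{-1,1\}$ has conditional mean $g(U)$, and $Y_0$ is an independent fair sign. Its gain is $G_g(M)=|\U|^{-1}\int gD_M$, and we extend the notation $G_g(z)$ to all $z\in\R^L$. Let $p(z)=\E[D_z(U)]$. Given $Z=z$, the outcomes $(Y,D)=(\pm1,0)$ have probabilities $(1-p(z))/2$, and $(\pm1,1)$ have probabilities $(p(z)\pm G_g(z))/2\ge p(z)/4$.

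The total variation distance between these conditional laws under $P_g$ and $P_{g'}$ is $|G_g(z)-G_{g'}(z)|/2$. Suppose that $g$ and $g'$ vanish outside $\frac12\U$. If $G_g(z)\ne G_{g'}(z)$, the half-space $\{D_z=1\}$ meets $\frac12\U$. It then contains half of a ball of radius $1/2$ included in $\U$, so $p(z)\ge c$. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence, the laws of the samples satisfy
\begin{equation}\label{kl}
\mathrm{KL}(g,g')\le Cn\int(G_g(z)-G_{g'}(z))^2dQ(z)\ .
\end{equation}

\emph{Part (i).} We place thin perturbations along a paraboloid, as is classical for convex sets (Korostelev and Tsybakov (1993)). We hide each at one of many heights, and shift the whole configuration at random so that no design can aim at it.

Let $r=r_n(K)$, $m=\lfloor\overline K^{1/d}\rfloor$ and $s=1/(2m\sqrt d)$. Split the centered cube of side $1/(2\sqrt d)$, which lies in $\frac14\B$, into $m^d$ cubes of side $s$ and centers $\gamma_j$. Let $B_j$ be the ball of radius $s/4$ around $\gamma_j$. Set $N=\lceil4\overline K^{-2/d}/r\rceil\ge4$ and $h=s^2/(4N)$. Then $h\asymp r$ and $|B_j|\asymp m^{-d}\asymp1/\overline K$. For $z_0=(v_0,w_0)\in\frac14\U$ and $i\in\{1,\dots,N\}$, let
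$$\ell_{j,i}(\gamma)=\tfrac12\left(\|\gamma\|^2-\|\gamma-\gamma_j\|^2\right)+ih+v_0-w_0^T\gamma\ .$$
This function is affine, and equals $\phi_{\{z_{j,i}\}}$ for an offer $z_{j,i}$. For $\gamma\in B_j$ and $j'\ne j$, we have $\|\gamma-\gamma_{j'}\|\ge3s/4$. Hence $\ell_{j,i}-\ell_{j',i'}\ge s^2/4-Nh=0$ on $B_j$, for all $i$ and $i'$.

Fix a smooth function $\psi$ supported in $(-1/2,1/2)$ such that $\psi(0)=\max\psi>0$, $|\psi'|\le1$ and $\int|\widehat\psi(\tau)|^2|\tau|^{-d}d\tau<\infty$. A multiple of a translate of the $d$-th derivative of a narrow bump will do. The functions
$$g_{j,i}(\theta,\gamma)=\indic_{B_j}(\gamma)\,\psi'\left(\frac{\theta-\ell_{j,i}(\gamma)}h\right)$$
vanish outside $\frac12\U$, and
\begin{equation}\label{bump}
\int g_{j,i}D_M=h\int_{B_j}\psi\left(\frac{\phi_M(\gamma)-\ell_{j,i}(\gamma)}h\right)d\gamma\ .
\end{equation}
Draw $z_0$ uniformly on $\frac14\U$ and $\iota_1,\dots,\iota_{m^d}$ uniformly on $\{1,\dots,N\}$, all independently. Take the population $P_g$ with $g=\alpha\sum_jg_{j,\iota_j}$, where $\alpha\le1/2$ is chosen below.

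The menu $M$ made of the offers $z_{j,\iota_j}$ belongs to $\mathcal M_K$, and $\phi_M=\ell_{j,\iota_j}$ on $B_j$. For any rule $\widehat M$, define
$$\pi_{j,i}=\frac1{|B_j|\psi(0)}\int_{B_j}\max\left\{\psi\left(\frac{\phi_{\widehat M}-\ell_{j,i}}h\right),0\right\}d\gamma\ .$$
The integer translates of $\psi$ have disjoint supports, so $\sum_i\pi_{j,i}\le1$. By \eqref{bump},
\begin{equation}\label{loss}
G_g(M)-G_g(\widehat M)\ge c\,\alpha\,r\,m^{-d}\sum_j(1-\pi_{j,\iota_j})\ .
\end{equation}
Given $z_0$ and the indices other than $\iota_j$, we can guess that $\iota_j=i$ with probability at least $\pi_{j,i}$. Fano's inequality, averaged over the conditioning variables, gives
$$\E[\pi_{j,\iota_j}]\le\frac{\log2+\E\left[\mathrm{KL}(g,g-\alpha g_{j,\iota_j})\right]}{\log N}\ .$$
For $z\in\R^L$, we have $\int g_{j,i}D_z=R_j(z-z_{j,i})$, where $R_j(v,w)=h\int_{B_j}\psi((v-w^T\gamma)/h)d\gamma$. The point $z_{j,i}$ is a fixed translate of $z_0$, so it has a density bounded by $C$. By \eqref{kl}, whatever $Q$ is, the expected divergence is at most $Cn\alpha^2\int_{\R^L}R_j^2$. Plancherel's identity, in $v$ and then in $w$, gives
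$$\int R_j^2=\frac{h^4}{2\pi}\int|\widehat\psi(h\tau)|^2\,|\widehat{\indic_{B_j}}(\tau w)|^2dw\,d\tau=(2\pi)^{d-1}h^{L+2}|B_j|\int|\widehat\psi(\tau)|^2|\tau|^{-d}d\tau\ .$$
By \eqref{rate}, the expected divergence is at most $C\alpha^2nr^{L+2}/\overline K\le C\alpha^2\log N$. For a small constant $\alpha$, we get $\E[\pi_{j,\iota_j}]\le3/4$. Taking expectations in \eqref{loss} proves (i).

\emph{Part (ii).} Let $M_0=\{(0,e_1),(0,-e_1)\}$, so that $\phi_{M_0}(\gamma)=|\gamma_1|$. For every even $m\ge2$, we construct $g$, with $|g|\le1/2$ and vanishing outside $\frac12\U$, such that
\begin{equation}\label{hidden}
\int g=0,\quad\int|g|\le\frac CT,\quad\sup_{v\in\R,\,\|w\|\le T}\left|\int gD_z\right|\le\frac{Ce^{-m}}T,\quad\int gD_{M_0}\ge\frac c{(Tm)^2}\ .
\end{equation}
We use two classical functions, the sign of a Chebyshev polynomial of the second kind and an Ehrenpreis cutoff.

Let $S(\cos t)=\mathrm{sign}\sin((m+1)t)$ for $t\in[0,\pi]$, and $S=0$ outside $[-1,1]$. If $P$ is a polynomial of degree less than $m$, then $P(\cos t)\sin t$ is a sine polynomial of degree at most $m$. The square wave only contains multiples of the frequency $m+1$, so $\int PS=0$. The function $S$ is even and changes sign at the points $\cos(j\pi/(m+1))$. Summing a geometric series gives
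$$\int|x|S(x)dx=1+2\sum_{j=1}^{m/2}(-1)^j\cos^2\frac{j\pi}{m+1}=\frac{(-1)^{m/2}}2\left(1-\frac1{\cos(\pi/(m+1))}\right),$$
which has absolute value at least $c/m^2$.

Let now $\psi$ be the convolution of $\indic_{[-3/8,3/8]}$ with $m$ copies of the uniform density on $[-1/(8m),1/(8m)]$. It takes values in $[0,1]$, equals $1$ on $[-1/4,1/4]$, and vanishes outside $[-1/2,1/2]$. Its primitive $\Psi(t)=\int_{-\infty}^t\psi$ is of class $C^m$. Differentiating $m-1$ of the uniform densities shows that $|\Psi^{(m)}|\le(8m)^{m-1}$. With $a=1/(8e^2T)$, define
$$g(\theta,\gamma)=\pm\tfrac12\psi(\theta)S(\gamma_1/a)\indic\{\|(\gamma_2,\dots,\gamma_d)\|\le1/4\}\ ,$$
where the last factor is $1$ if $d=1$. The first two properties in \eqref{hidden} are clear.

For the third, integration in $\theta$ replaces $\psi(\theta)D_z$ by $\Psi(v-w^T\gamma)$. Its Taylor polynomial in $\gamma_1$ of degree $m-1$ integrates to zero against $S(\gamma_1/a)$. On $|\gamma_1|\le a$, the remainder is at most $(8mTa)^m/m!\le(8eTa)^m=e^{-m}$. For the fourth, $\Psi(|\gamma_1|)=\Psi(0)+|\gamma_1|$ on $|\gamma_1|\le a$. So $\int gD_{M_0}$ is a positive constant times $\pm a^2\int|x|S(x)dx$, and we choose the sign which makes it positive.

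Take $m=2\lceil\log n\rceil$. The best gain is at least $G_g(M_0)$ under $P_g$. It is at least $0$ under $P_{-g}$, because nobody accepts $(-2,0)$. As $G_{-g}=-G_g$, the regrets of any rule under the two populations add up to at least
$$G_g(M_0)-2\sup_M|G_g(M)|\cdot\mathrm{TV}\ ,$$
where TV is the total variation distance between the laws of the samples. By \eqref{hidden}, $\sup_M|G_g(M)|\le C/T$ and
$$\mathrm{TV}\le n\int|G_g(z)|dQ(z)\le\frac{Cn}T\left(e^{-m}+Q(\|W\|>T)\right)\le\frac C{Tn}\ .$$
The sum is thus at least $T^{-2}(c/m^2-C/n)$. This proves (ii) for $n$ larger than a constant. For smaller $n$, (ii) follows from (i).

For the statement on smooth UCATE, halve $a$ and replace the last factor of $g$ by a fixed smooth bump. Convolve $S$ with a fixed smooth even density, rescaled to have support $[-\varepsilon/m,\varepsilon/m]$. This preserves orthogonality to polynomials and changes $\int|x|S$ by at most $C\varepsilon^2/m^2$. So \eqref{hidden} still holds for a small constant $\varepsilon$. For $m>p$, the derivatives of $g$ up to order $p$ are bounded by a constant times $(Tm)^p$. Divide $g$ by this quantity and argue as before.\vspace{0.3cm}

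\noindent{\bf Proof of Theorem \ref{thm:main}.}
Theorem \ref{thm:lower} gives the lower bound for every design such that $\|W\|\le T$. For $Q_T$, $q_0$ is a constant, so $h\asymp r_n(K)\le n^{-2/(3L+3)}$ in Theorem \ref{thm:upper}. For $n$ larger than a constant, $h\le1/2$ and $\log(1/h)\ge c\log n$, which gives the upper bound. For smaller $n$, the regret is at most $4\le Cr_n(K)$.\vspace{0.3cm}

\noindent{\bf Proof of Corollary \ref{cor:tails}.}
It is enough to consider large $n$. For the lower bound, apply Theorem \ref{thm:lower} (ii) with $T=(C\log n)^{1/\nu}$ and $C$ large. For the upper bound, take $T=(\varepsilon\log n)^{1/\nu}$. We have $\|z\|\le6T$ on $\mathcal Z_T$, so Assumption \ref{ass:design} holds with $q_0=a_1n^{-a_26^\nu\varepsilon}$. For small $\varepsilon$, Theorem \ref{thm:upper} applies with $h\le Cn^{-1/(3L+3)}$.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:def}.}
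For a menu $M$, take $\mu$ from Theorem \ref{thm:mix} with $h=\min(1/2,n^{-1/(L+2)})$. By \eqref{reduced}, $n^{-1}\sum_i\mu(Z_i)Y_i/q(Z_i)$ estimates $G(M)$ with bias at most $C\|\int\mu(z)D_zdz-D_M\|_1$ and variance at most $Ch^{-L}/n\le Ch^2$. The same holds for $\E[D_M(U)]$, with $D_i$ in place of $Y_i$. With \eqref{defiers}, this gives all the upper bounds.

For the lower bounds, let $(\theta_0,\gamma_0)$ be an interior point of $\U$ on both hyperplanes. Since $z\ne z'$, we have $w\ne w'$. Let $t=\|w-w'\|/2$ and let $O$ be an orthogonal matrix such that $O(w-w')=2te_1$. For small $\rho>0$, use the coordinates
$$\widetilde\theta=\frac{\theta-\theta_0+\frac12(w+w')^T(\gamma-\gamma_0)}{\rho t},\qquad\widetilde\gamma=\frac{O(\gamma-\gamma_0)}\rho\ .$$
In these coordinates, $\{z,z'\}$ becomes $M_0$, and slopes of norm at most $T$ have norm at most $T'=(T+1)/t$. Take $g$ from \eqref{hidden} in the new coordinates, with $T'$ and $m=2\lceil\log n\rceil$. For small $\rho$, it is supported in $\U$, and
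$$\int g\,(D_{\{z,z'\}}-D_{z'})\ge c/m^2-Cn^{-2}\ .$$
For the effect on defiers, compare $P_g$ and $P_{-g}$. For their share, compare the populations with $Y_0=Y_1=0$ and $f_U=(1\pm g)/|\U|$ on $\U$. In both cases, the laws of the samples are at total variation distance at most $C/n$, while for large $n$ the parameters differ by at least $c(\log n)^{-2}$. Le Cam's two-point inequality concludes.

\end{document}
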